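# Proper Selective Classification via Approximate Hyperplane Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

One-sided prediction (OSP) relaxes selective classification (SC) by letting the decision sets of different classes overlap. The overlap is small, but deleting it takes the sets out of the model class. We ask how much coverage is lost if they must stay in the class, and answer this for convex decision sets, Gaussian features and arbitrary labels. As the target error $\varepsilon$ tends to zero, the worst-case loss is $(1+o(1))\sqrt\varepsilon$ for two classes and $\Theta(K\sqrt{\varepsilon/\log K})$ for $K$ classes. The upper bounds hold for every $\varepsilon$ and in every dimension. They rest on a sharp approximate form of the hyperplane separation theorem: two convex sets whose intersection has Gaussian measure $\varepsilon$ can be separated by a hyperplane after discarding measure at most $\sqrt\varepsilon$. For features uniform on a Euclidean ball, in contrast, the two-class loss can approach $1/2$ while $\varepsilon\to0$.

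## 1 Introduction

A selective classifier may decline to label a query, and thereby trade coverage for accuracy [Cho70]. Gangrade, Kag and Saligrama [GKS21] describe such a classifier by disjoint decision sets, one per label, drawn from a class $\mathscr S$. The goal is to maximise the total mass of these sets while keeping the error below a target $\varepsilon$.

Their method drops the disjointness constraint, which splits the problem into one-sided problems for the individual labels. The resulting sets overlap in mass at most $2\varepsilon$, so subtracting them from one another gives a valid classifier at little cost. As they note, the subtracted sets may lie outside $\mathscr S$. Their guarantee therefore says that this improper classifier is not much worse than the best proper one. It leaves open whether the relaxation is close to the program that it relaxes. *Can nearly disjoint decision sets be made disjoint within the class, and at what cost in coverage?*

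The question is especially natural for convex sets. Disjoint convex regions are separated by hyperplanes, so a proper classifier only makes linear decisions between labels, and all of its nonlinearity lies in the decision to reject. We are asking whether this structure survives a small overlap.

**Our Contributions.** We determine the gap between SC and its relaxation for convex sets under Gaussian features, with no assumption on the labels. The main tool is the inequality
$$\gamma(A\setminus H)+\gamma(B\cap H)\le\sqrt{\gamma(A\cap B)},$$
which we show holds, for any convex $A,B\subset\mathbb R^d$, with a suitable halfspace $H$. No smaller function of $\gamma(A\cap B)$ works in all dimensions.

For $K$ classes, applying this to each pair bounds the gap by $K\sqrt\varepsilon$. This is not tight. We show that in the high-accuracy regime the worst-case gap is $K\sqrt{\varepsilon/\log K}$, up to absolute constants.

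We also show that the two-class gap shrinks to $O(\varepsilon)$ when both sets have constant mass and only $O(\varepsilon)$ of the space is rejected. For log-concave features in general, no dimension-free bound vanishes with $\varepsilon$. Finally, we give a method that restores disjointness using linear programs and unlabelled data.

### 1.1 Related Work

**Decoupled selective classification** appears in the reliable learning model of Kalai et al. [KKM12], and in the cost-sensitive approach of Charoenphakdee et al. [CCZS21]. Like [GKS21], these works resolve conflicts between classes by Boolean operations on the learnt sets. Other work studies the computational cost of one-sided learning [KT14], including under Gaussian features [DRZ24], and minimax rates for abstention under error constraints [KDH26]. We know of no earlier bound on the relaxation gap.

The **Gaussian correlation inequality** $\gamma(A\cap B)\ge\gamma(A)\gamma(B)$ was proved for symmetric convex sets by Royen [Roy14]. Nakamura and Tsuji [NT25] extended it to convex sets with a common barycentre, answering a question of Szarek and Werner [SW99]. Theirs is the closest result to ours, and is the one deep input to our proofs. Our inequality describes what happens with no hypothesis on the positions of the sets.

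The bridge between the two is the **geometry of support vector machines**. The observation that hinge-loss minimisation is dual to a problem about averages of the two classes is due to Bennett and Bredensteiner [BB00] and Crisp and Burges [CB99]. We use that, when the classes are convex, their sets of support vectors are convex as well.

Dimension-free **stability of halfspaces** is known for noise stability [MN15]. Section 2.4 gives a stability statement of a different kind, for the property that a set and its complement are both convex.

## 2 Formulation and Results

**Notation.** The pair $(X,Y)\in\mathbb R^d\times[1:K]$ has law $\mathbb P$, where $K\ge2$, and $\mathbb P(S)$ means $\mathbb P(X\in S)$. The standard Gaussian measure is $\gamma$, and the barycentre of $A$ is $\gamma(A)^{-1}\int_Ax\,d\gamma$. Halfspaces may be open or closed, and include $\varnothing$ and $\mathbb R^d$. Logarithms are natural, and $c,c',c_1,c_2,\dots$ are positive absolute constants.

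### 2.1 Formulation of the Gap

Consider $K$-tuples of convex sets. The two programs of [GKS21] are
$$C(\varepsilon)=\sup\Big\{\sum_k\mathbb P(S_k):\ \sum_k\mathbb P(X\in S_k,Y\ne k)\le\varepsilon,\ \ \mathbb P(S_j\cap S_k)=0\ \ \forall j\ne k\Big\},\tag{SC}$$
$$R(\varepsilon)=\sup\Big\{\sum_k\mathbb P(T_k):\ \sum_k\mathbb P(X\in T_k,Y\ne k)\le\varepsilon\Big\}.\tag{OSP}$$
Once the error budget is divided between the labels, (OSP) consists of $K$ independent problems. The improper scheme of [GKS21] attains coverage between $R(\varepsilon)-2\varepsilon$ and $R(\varepsilon)$. So the *relaxation gap*
$$G(\varepsilon)=R(\varepsilon)-C(\varepsilon)$$
is also, up to $2\varepsilon$, the coverage given up by insisting on a proper solution.

For a tuple $T=(T_1,\dots,T_K)$ of convex sets, define its *overlap* and its *trimming cost* by
$$\omega(T)=\sum_k\mathbb P(T_k)-\mathbb P\Big(\bigcup_kT_k\Big),\qquad \Delta(T)=\inf_S\sum_k\mathbb P(T_k\setminus S_k),$$
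where $S$ ranges over tuples of almost surely disjoint convex sets. Neither quantity involves the labels. The following lemma (proved in §A.2) shows that they determine the worst-case gap.

**Lemma 1.** *Fix the law of $X$. For every law of $Y$ given $X$,*
$$G(\varepsilon)\le\sup\{\Delta(T):\omega(T)\le\varepsilon\}.$$
*Conversely, if $\omega(T)\le\varepsilon$, then some law of $Y$ given $X$ has $G(\varepsilon)\ge\Delta(T)-2\varepsilon$.*

From now on $X\sim\gamma$, unless stated otherwise. The problem is affinely invariant, so any non-degenerate Gaussian law would do.

*Example.* In the plane, take the strips $T_1=\{|x_1|\le a\}$ and $T_2=\{|x_2|\le a\}$, each of mass $\sqrt\varepsilon$. Their overlap is $\varepsilon$. The origin cannot be interior to both $S_1$ and $S_2$, so one of these misses an open halfplane bounded by a line through the origin. By symmetry, $\Delta(T)\ge\sqrt\varepsilon/2$. Thus the gap can be much larger than $\varepsilon$.

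### 2.2 Approximate Separation of Two Sets

High dimension makes this example worse by only a factor of two.

**Theorem 2.** *For any convex $A,B\subset\mathbb R^d$, there is a halfspace $H$ such that*
$$\gamma(A\setminus H)+\gamma(B\cap H)\le\sqrt{\gamma(A\cap B)}.$$
*For each $\varepsilon\in(0,1)$, there are convex pairs in growing dimension with $\gamma(A\cap B)=\varepsilon$ and $\Delta(A,B)\to\sqrt\varepsilon$.*

The proof (§A.3) minimises the hinge loss
$$J(\ell)=\int_A(1-\ell)_+\,d\gamma+\int_B(1+\ell)_+\,d\gamma\tag{1}$$
over affine functions $\ell$. Apart from a degenerate case, the sets of support vectors $A\cap\{\ell<1\}$ and $B\cap\{\ell>-1\}$ at the optimum have the same mass and the same barycentre. Being convex, they are positively correlated, which bounds their mass.

### 2.3 The Gap for Many Classes

**Theorem 3.** *(i) For any convex $T_1,\dots,T_K\subset\mathbb R^d$, there are pairwise disjoint sets $S_k$, each the intersection of $T_k$ with at most $K-1$ halfspaces, such that*
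$$\sum_k\gamma(T_k\setminus S_k)\le c_2K\sqrt{\frac{\omega(T)}{\log K}}.$$

*(ii) For each $K$ there is an $\varepsilon_K>0$ such that, for every $0<\varepsilon\le\varepsilon_K$, some $K$ polyhedra in dimension at most $K+2$ satisfy $\omega(T)\le\varepsilon$ and $\Delta(T)\ge 2c_1K\sqrt{\varepsilon/\log K}$.*

The logarithm arises as follows. The correlation bound on a set of support vectors improves if its barycentre is far from the origin, and also if $\ell$ is steep. For the loss to be nearly $K\sqrt\omega$, a typical set must lose many disjoint pieces. If all of these have barycentres near the origin, log-concavity forces the slopes to be of order at least $\log K$. This argument is in §A.4, and the matching construction is in §A.5.

Let $\Gamma_K(\varepsilon)$ be the supremum of $G(\varepsilon)$ over all dimensions and all laws of $Y$ given $X$. Combining Lemma 1 with Theorems 2 and 3, and decreasing $\varepsilon_K$ to absorb the term $2\varepsilon$, answers our question.

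**Theorem 4.** *For every $\varepsilon\in(0,1)$,*
$$\sqrt\varepsilon-2\varepsilon\le\Gamma_2(\varepsilon)\le\sqrt\varepsilon.$$
*For every $K\ge2$,*
$$c_1K\sqrt{\frac{\varepsilon}{\log K}}\le\Gamma_K(\varepsilon)\le c_2K\sqrt{\frac{\varepsilon}{\log K}},$$
*where the upper bound holds for all $\varepsilon$, and the lower bound for $\varepsilon\le\varepsilon_K$.*

The upper bounds also apply to any class of convex sets that is closed under intersection with halfspaces, such as the polyhedra.

### 2.4 The Roles of Rejection and of the Gaussian Law

In the example of §2.1 almost everything is rejected. When little is rejected, the square root disappears.

**Proposition 5.** *Let $A,B$ be convex with $\gamma(A),\gamma(B)\ge\beta>0$. Put $\omega=\gamma(A\cap B)$ and $\varrho=1-\gamma(A\cup B)$. Then some halfspace $H$ satisfies*
$$\gamma(A\setminus H)+\gamma(B\cap H)\le328\,\omega/\beta+13\sqrt{\omega\varrho/\beta}.$$

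For instance, suppose that $\gamma(F)\in[1/4,3/4]$, and that $F$ and its complement each differ from a convex set by measure at most $\eta$. These two convex sets have $\omega+\varrho\le2\eta$, so $F$ differs from a halfspace by measure $O(\eta)$, whatever the dimension.

Results for Gaussian features often extend to log-concave ones. Ours fail even for a rotation-invariant log-concave law.

**Proposition 6.** *Let $K=2$, let $d$ be even, and let $X$ be uniform on the unit ball of $\mathbb R^d$. There are laws of $Y$ given $X$ for which $G(e^{-d^{1/4}})\ge1/2-o(1)$ as $d\to\infty$.*

This is asymptotically the largest gap possible under any law, since keeping only the larger of two sets shows that $G(\varepsilon)\le R(\varepsilon)/2\le(1+\varepsilon)/2$. Both propositions are proved in §A.6.

## 3 Method

Finding the halfspace of least error is intractable in general. The proof of Theorem 2 needs only the minimiser of a convex loss, and so it yields an efficient way to post-process OSP solutions.

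**Pairwise cuts.** Suppose that we can test membership in $T_1,\dots,T_K$. Visit each pair of labels once. With $A,B$ denoting the current sets of that pair, proceed as follows.

- Draw $n$ fresh unlabelled points $X_1,\dots,X_n$.
- Minimise $\sum_{X_i\in A}(1-\ell(X_i))_++\sum_{X_i\in B}(1+\ell(X_i))_+$ over affine $\ell$. This is a linear program.
- Among the halfspaces $H=\{\ell\ge\tau\}$ with $\tau\in[-1,1]$, choose one that minimises the number of points in $(A\setminus H)\cup(B\cap H)$.
- Replace $A$ by $A\cap H$, and $B$ by $B\setminus H$.

**Guarantee.** The sets only shrink, so the error constraint is preserved without looking at any labels. The following is shown in §B.

**Proposition 7.** *If $T$ is feasible for (OSP), then the output $S$ is always feasible for (SC), and*
$$\mathbb E\sum_k\gamma(S_k)\ge\sum_k\gamma(T_k)-\sqrt{\tbinom K2\varepsilon}-cK^2\sqrt{d/n}.$$

Up to the sampling term, this has the optimal leading constant for $K=2$, and is within $O(\sqrt{\log K})$ of the bound in Theorem 4 in general.

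## 4 Conclusion

For convex decision sets and Gaussian features, the OSP relaxation approaches SC as the target error vanishes, uniformly in the dimension. The worst-case rate is $K\sqrt{\varepsilon/\log K}$, much slower than the $O(\varepsilon)$ cost of removing overlaps improperly. Our lower bound needs $\varepsilon\le\varepsilon_K$, and our $\varepsilon_K$ decays faster than exponentially in $K$. We have not determined the order of the gap in the remaining regime, for instance when $1/\varepsilon$ is polynomial in $K$.

# Appendices

## A Appendix to §2

### A.1 Results Used from the Literature

Let $A,B$ be convex sets of positive Gaussian measure, and let $\gamma_A$ be $\gamma$ conditioned on $A$.

- **(F1)** If $A$ and $B$ have the same barycentre, then $\gamma(A\cap B)\ge\gamma(A)\gamma(B)$ [NT25, Corollary 1.3].
- **(F2)** A non-constant affine function has a log-concave density under $\gamma_A$. For any convex function $g$, the map $t\mapsto\gamma(A\cap\{g<t\})$ is log-concave [Pré73].
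- **(F3)** A halfspace containing the barycentre of $A$ has $\gamma_A$-measure at least $1/e$. This is Grünbaum's inequality for log-concave laws [LV07].
- **(F4)** For a unit vector $\theta$, the variance of $\langle\theta,X\rangle$ under $\gamma_A$ is at most $1$ [BL76].
- **(F5)** A non-negative random variable with a log-concave density has variance at most its squared mean [KPB61].

We also use classical separation. If two convex sets meet in a Lebesgue-null set, then either one of them is null, or their interiors are non-empty and disjoint. In both cases, up to null sets, some halfspace contains the first and misses the second. Hence
$$\Delta(A,B)=\inf_H\big[\mathbb P(A\setminus H)+\mathbb P(B\cap H)\big]\tag{2}$$
when $X$ is Gaussian. The same holds when $X$ is uniform on a ball, by first intersecting all sets with the ball.

### A.2 Proof of Lemma 1

Let $N(x)$ count the sets $T_k$ containing $x$, so that $\omega(T)=\mathbb E(N(X)-1)_+$. A point lying in $N$ sets is an error for at least $N-1$ of them. So every $T$ feasible for (OSP) has $\omega(T)\le\varepsilon$. (This is a form of the overlap lemma of [GKS21].) For any almost surely disjoint convex $S$, the sets $S_k\cap T_k$ are then feasible for (SC), with coverage $\sum_k\mathbb P(T_k)-\sum_k\mathbb P(T_k\setminus S_k)$. This gives the first claim.

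For the converse, let $Y$ be the least $k$ with $X\in T_k$, and let $Y$ be uniform on $[1:K]$ if there is no such $k$. The one-sided errors of $T$ sum to $\omega(T)\le\varepsilon$, so $R(\varepsilon)\ge\sum_k\mathbb P(T_k)$.

Outside $T_k$ we have $\mathbb P(Y\ne k\mid X)\ge1/2$. So any $S$ feasible for (SC) has $\sum_k\mathbb P(S_k\setminus T_k)\le2\varepsilon$, and therefore
$$\sum_k\mathbb P(S_k)\le\sum_k\mathbb P(T_k)-\Delta(T)+2\varepsilon.\qquad\square$$

### A.3 Proof of Theorem 2

#### A.3.1 The inequality

Classical separation handles the case $\gamma(A\cap B)=0$. Otherwise we use the following.

**Lemma 8.** *Let $A,B$ be convex with $\gamma(A\cap B)>0$. The loss (1) has a minimiser $\ell(x)=\langle u,x\rangle+b$, and $m:=J(\ell)/2$ satisfies $0<m\le\sqrt{\gamma(A\cap B)}$. Call $\ell$ regular if it is neither of the constants $\pm1$. If $\ell$ is regular, then*
$$A'=A\cap\{\ell<1\}\quad\text{and}\quad B'=B\cap\{\ell>-1\}$$
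*both have mass $m$, and they have a common barycentre $z$.*

Given the lemma, draw $\tau$ uniformly from $[-1,1]$ and let $H=\{\ell\ge\tau\}$. A point $x$ falls outside $H$ with probability at most $(1-\ell(x))_+/2$, and inside $H$ with probability at most $(1+\ell(x))_+/2$. Hence
$$\mathbb E_\tau\big[\gamma(A\setminus H)+\gamma(B\cap H)\big]\le J(\ell)/2=m,\tag{3}$$
and some value of $\tau$ gives the required halfspace.

*Proof of Lemma 8.* We have $(1-t)_++(1+t)_+\ge\max(2,|t|)$. So $J\ge2\gamma(A\cap B)>0$, and $J(\ell)$ is at least $\int_{A\cap B}|\ell|\,d\gamma$, which is a norm on affine functions. As $J$ is continuous, it has a minimiser.

Suppose that $\ell$ is regular. The sets $\{\ell=\pm1\}$ are null, so dominated convergence lets us differentiate $J$ at $\ell$. This gives
$$\int_{A'}g\,d\gamma=\int_{B'}g\,d\gamma\qquad\text{for every affine }g.$$
Taking $g=1$ and $g=\ell$ shows that $\gamma(A')=\gamma(B')$ and $J(\ell)=\gamma(A')+\gamma(B')$. So both masses equal $m$. Taking $g$ linear shows that the barycentres agree. By (F1), $m^2\le\gamma(A'\cap B')\le\gamma(A\cap B)$.

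Suppose next that $\ell\equiv1$; the case $\ell\equiv-1$ is symmetric. Then $m=\gamma(B)$. For affine $g$, the right derivative of $t\mapsto J(1-tg)$ at $0$ is non-negative, which reads $\int_Ag_+\,d\gamma\ge\int_Bg\,d\gamma$. Let $z$ be the barycentre of $B$. Then, for all $v\in\mathbb R^d$,
$$\Psi(v):=\int_A(1-\langle v,x-z\rangle)_+\,d\gamma\ge m.$$
If $z$ were not interior to $A$, some $v\ne0$ would satisfy $\langle v,x-z\rangle\ge0$ on $A$, and $\Psi(tv)$ would tend to $0$ as $t\to\infty$. So $z$ is interior to $A$, and hence $\Psi(v)\to\infty$ as $|v|\to\infty$.

The function $\Psi$ is differentiable everywhere. At a minimiser $v$, its vanishing gradient says that the convex set $A''=A\cap\{\langle v,x-z\rangle<1\}$ has barycentre $z$. Consequently $\gamma(A'')=\Psi(v)\ge m$. Applying (F1) to $A''$ and $B$ gives $\gamma(A\cap B)\ge m^2$. $\square$

In the regular case we will also use the quantities
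$$h_A=1-\ell(z),\qquad h_B=1+\ell(z).\tag{4}$$
They are the means of $1-\ell$ on $A'$ and of $1+\ell$ on $B'$. So they are positive, and they sum to $2$.

#### A.3.2 Sharpness

**Lemma 9.** *Let $X=(x,y)\in\mathbb R^n\times\mathbb R^n$ be standard Gaussian, or uniform on the unit ball. As $n\to\infty$, $\mathbb P(H\cap E)-\mathbb P(H)\mathbb P(E)\to0$ uniformly over halfspaces $H$ and events $E$ determined by $(|x|,|y|)$.*

Take $A=\{|x|\le a\}$ and $B=\{|y|\le a\}$, with $a$ chosen so that each has Gaussian measure $\sqrt\varepsilon$. Then $\gamma(A\cap B)=\varepsilon$. By the lemma, uniformly in $H$,
$$\gamma(A\setminus H)+\gamma(B\cap H)=\sqrt\varepsilon\,(1-\gamma(H))+\sqrt\varepsilon\,\gamma(H)+o(1)=\sqrt\varepsilon+o(1).$$
Together with (2), this completes the proof of Theorem 2.

*Proof of Lemma 9.* In both cases there are constants $\rho_n$ such that $|x|/\rho_n$ and $|y|/\rho_n$ tend to $1$ in probability. Fix a unit vector $u=(u_1,u_2)$. Given $(|x|,|y|)$, the variable $\sqrt n\langle u,X\rangle/\rho_n$ is distributed as
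$$|u_1|\frac{|x|}{\rho_n}\xi_1+|u_2|\frac{|y|}{\rho_n}\xi_2,$$
where $\xi_1,\xi_2$ are independent, and each is $\sqrt n$ times a coordinate of a uniform point on the unit sphere of $\mathbb R^n$.

The pair $(\xi_1,\xi_2)$ converges in law to a standard Gaussian, and $(|u_1|,|u_2|)$ ranges over a compact subset of the unit circle. So the Kolmogorov distance between this conditional law and $N(0,1)$ tends to $0$ in probability, uniformly in $u$. Thus $\sup_H\mathbb E\big|\mathbb P(H\mid |x|,|y|)-\mathbb P(H)\big|\to0$, which gives the claim. $\square$

### A.4 Proof of the Upper Bound in Theorem 3

We need two further properties of a regular minimiser. Both use the notation of Lemma 8.

**Lemma 10.** *If $\ell$ is regular, then*
$$m^2\max(1,|u|)\le82\,e^{-|z|^2/52}\,\gamma(A\cap B).$$

**Lemma 11.** *Let $\ell$ be regular and $M\ge1$. Suppose that measurable sets $V\subset A\setminus A'$ and $W\subset B\setminus B'$ each have mass at least $Mm$. Then their barycentres $v,w$ satisfy $\langle u,v-w\rangle\ge2\log M$.*

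We first deduce the theorem. Write $\omega=\omega(T)$.

*The procedure.* Visit the $\binom K2$ pairs of labels in any order. At step $i$, let $A,B$ be the current sets of the pair, and put $\omega_i=\gamma(A\cap B)$. If $\omega_i=0$, make them disjoint at no cost by classical separation. Otherwise take a minimiser $\ell_i$ from Lemma 8, and replace the sets by
$$A\cap\{\ell_i\ge1\}\quad\text{and}\quad B\cap\{\ell_i\le-1\}.$$
Write $m_i,u_i,z_i$ for the associated quantities. The final sets are pairwise disjoint and have the required form.

Step $i$ never increases the multiplicity $N$. It lowers $N$ by at least one on $A\cap B$, where $N\ge2$. So it lowers $\int(N-1)_+\,d\gamma$ by at least $\omega_i$, and
$$\sum_i\omega_i\le\omega.\tag{5}$$

*Non-regular steps.* Such a step empties one set of positive mass and leaves the other unchanged, at a cost of $m_i\le\sqrt{\omega_i}$. There are at most $K$ of these steps. By (5) and Cauchy–Schwarz, they cost at most $\sqrt{K\omega}$ in total.

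*Regular steps.* Such a step removes two pieces, each with mass $m_i$ and barycentre $z_i$. For $r=1,2,\dots$, let $I_r$ be the set of regular steps with $r-1\le|z_i|<r$. By Lemma 10 and (5),
$$\sum_{i\in I_r}m_i^2\max(1,|u_i|)\le a_r\omega,\qquad a_r:=82\,e^{-(r-1)^2/52}.\tag{6}$$

Fix $r$, and put $M=K^{1/4}$. For a step $i\in I_r$ involving label $k$, let $V_{i,k}$ be the union of the pieces removed from set $k$ at later steps of $I_r$. These pieces are disjoint, and lie in what remains of set $k$ after step $i$. Each has a barycentre of norm less than $r$, so the same holds for $V_{i,k}$ whenever it is non-empty.

Say that step $i$ is *late for $k$* if $\gamma(V_{i,k})<Mm_i$. Call it *early* if it is late for neither of its labels.

For an early step, Lemma 11 gives $2r|u_i|\ge2\log M$, that is, $|u_i|\ge(\log K)/(4r)$. There are at most $K^2/2$ steps, so (6) and Cauchy–Schwarz give
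$$\sum_{i\in I_r\text{ early}}m_i\le K\sqrt{\frac{2ra_r\omega}{\log K}}.$$

For each label $k$ that has a late step in $I_r$, let $i(k)$ be the first one. Every other step of $I_r$ that is late for $k$ contributes its piece to $V_{i(k),k}$. Hence
$$\sum_{i\in I_r\text{ late for }k}m_i\le m_{i(k)}+\gamma(V_{i(k),k})\le2Mm_{i(k)}.$$
A step equals $i(k)$ for at most two labels $k$. Summing over $k$, and using (6) and Cauchy–Schwarz again,
$$\sum_{i\in I_r\text{ not early}}m_i\le2M\sqrt{2Ka_r\omega}=2K^{3/4}\sqrt{2a_r\omega}.$$

The total mass removed is therefore at most
$$\sqrt{K\omega}+2\sum_{r\ge1}\Big(K\sqrt{\frac{2ra_r\omega}{\log K}}+2K^{3/4}\sqrt{2a_r\omega}\Big).$$
Since $\sum_r\sqrt{ra_r}<\infty$ and $K^{3/4}=O(K/\sqrt{\log K})$, part (i) follows. $\square$

It remains to prove the two lemmas.

*Proof of Lemma 10.* We apply Theorem 2 to a narrower Gaussian that still carries most of $A'$ and $B'$. Write $z=|z|\theta$ with $|\theta|=1$, and set
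$$\psi(x)=\langle u,x-z\rangle^2+\langle\theta,x-z\rangle^2,\qquad d\mu=e^{-\psi/50}\,d\gamma,\qquad Z=\mu(\mathbb R^d).$$

Under $\gamma_{A'}$, the first term of $\psi$ has mean $\operatorname{Var}(1-\ell)\le h_A^2\le4$, by (F2), (F5) and (4). (It vanishes if $u=0$.) The second term has mean at most $1$, by (F4). Since $1-e^{-t}\le t$, the non-negative measure $\gamma-\mu$ gives mass at most $5m/50=m/10$ to $A'$. The same holds for $B'$.

Let $H$ be any halfspace. If $z\in H$, then (F3) gives $\mu(B'\cap H)\ge m/e-m/10\ge m/4$. If $z\notin H$, it gives $\mu(A'\setminus H)\ge m/4$ in the same way.

On the other hand, $\mu/Z$ is a non-degenerate Gaussian law. By affine invariance, Theorem 2 provides a halfspace with
$$\mu(A'\setminus H)+\mu(B'\cap H)\le\sqrt{Z\,\mu(A'\cap B')}.$$
Since $\mu\le\gamma$, we conclude that $m^2\le16Z\,\gamma(A\cap B)$.

To bound $Z$, recall that for $\xi\sim N(a,\sigma^2)$,
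$$\mathbb Ee^{-\xi^2/50}=(1+\sigma^2/25)^{-1/2}\,e^{-a^2/(50+2\sigma^2)}.$$
So $e^{-\langle\theta,x-z\rangle^2/50}d\gamma$ has total mass at most $e^{-|z|^2/52}$. After normalisation, it is a Gaussian law with covariance at least $\frac{25}{26}I$. Applying the formula again under this law, to $\xi=\langle u,x-z\rangle$, gives
$$Z\le\frac{e^{-|z|^2/52}}{\sqrt{1+|u|^2/26}}\le\frac{\sqrt{26}\,e^{-|z|^2/52}}{\max(1,|u|)}.$$
Finally, $16\sqrt{26}<82$. $\square$

*Proof of Lemma 11.* Let $F(t)=\gamma(A\cap\{\ell<1+t\})$, which is log-concave by (F2). We have $F(0)=m$ and
$$\int_{-\infty}^0F(t)\,dt=\int_A(1-\ell)_+\,d\gamma=mh_A.$$
Suppose that $F(t_0)=me^{\lambda t_0}$ for some $t_0,\lambda>0$. Log-concavity then gives $F(t)\le me^{\lambda t}$ for all $t\le0$, and integrating shows that $\lambda\le1/h_A$. Therefore $F(t)\le me^{t/h_A}$ for all $t\ge0$.

Since $\ell\ge1$ on $V$ and $\gamma(V)\ge Mm$,
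$$\ell(v)-1=\int_0^\infty\frac{\gamma(V\cap\{\ell\ge1+t\})}{\gamma(V)}\,dt\ge\int_0^{h_A\log M}\Big(1-\frac{e^{t/h_A}}M\Big)dt\ge h_A(\log M-1).$$
Symmetrically, $-1-\ell(w)\ge h_B(\log M-1)$. Adding the two bounds and using $h_A+h_B=2$ gives $\ell(v)-\ell(w)\ge2\log M$. $\square$

### A.5 Proof of the Lower Bound in Theorem 3

For $K<16$, use the example of §2.1 and leave the other sets empty. So let $K\ge16$, and put
$$q=\lfloor K/2\rfloor,\qquad p=q-1,\qquad h=\frac1{2\log(2p)}\le\frac15,\qquad r=ph.$$
Let $F(t)$ be the Gaussian measure of the $\ell_1$ ball of radius $t$ in $\mathbb R^p$, and let $f=F(r)$.

**Lemma 12.** *We have $F(r+2h)\le e^2f$. Moreover, the set $D=\{w\in\mathbb R^p:\|w\|_1\le r,\ \|w\|_\infty\le1\}$ has Gaussian measure at least $f/2$.*

*The sets.* Use coordinates $(x,y,s,t)\in\mathbb R^q\times\mathbb R^q\times\mathbb R\times\mathbb R$, and write $x_{-j}$ for $x$ without its $j$th coordinate. For a parameter $\eta\in(0,1/q]$, let $L_j=[(j-1)\eta,j\eta]$, with midpoint $b_j$. For $j,k\in[1:q]$, define
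$$A_j=\{2\le x_j\le3,\ \ \max_ly_l\le x_j+h,\ \ \|y\|_1\le x_j+h+r,\ \ s\in L_j\},$$
$$B_k=\{2\le y_k\le3,\ \ \max_lx_l\le y_k+h,\ \ \|x\|_1\le y_k+h+r,\ \ t\in L_k\}.$$
The tuple $T$ consists of these $2q$ polyhedra, together with an empty set if $K$ is odd.

*The overlap.* Up to null sets, the $A_j$ are pairwise disjoint, and so are the $B_k$. Every point of $A_j\cap B_k$ satisfies
$$x_j\in[2,3],\quad|x_j-y_k|\le h,\quad\|x_{-j}\|_1,\|y_{-k}\|_1\le r+2h,\quad s\in L_j,\quad t\in L_k.$$
By independence of the coordinates and Lemma 12,
$$\omega(T)=\sum_{j,k}\gamma(A_j\cap B_k)\le2e^4q^2h\,\eta^2f^2.\tag{7}$$

*The trimming cost.* Let $Q=\{(a,a'):|a-a'|\le h,\ |a+a'-5|\le1/2\}$. This rectangle lies in $[2,3]^2$, has area $h$, and is centred at $(5/2,5/2)$. Define
$$A_{jk}=\{(x_j,y_k)\in Q,\ \ y_{-k}\in D,\ \ s\in L_j,\ \ |t-b_k|\le1\},$$
$$B_{jk}=\{(x_j,y_k)\in Q,\ \ x_{-j}\in D,\ \ t\in L_k,\ \ |s-b_j|\le1\},$$
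with the remaining coordinates unconstrained. These sets have the following properties.

1. $A_{jk}\subset A_j$. Indeed, on $A_{jk}$ we have $\max_ly_l=y_k\le x_j+h$ and $\|y\|_1\le y_k+r$. Likewise, $B_{jk}\subset B_k$.
2. For fixed $j$, the sets $A_{jk}$ are disjoint, because $y_k$ is the only coordinate of $y$ exceeding $1$. Likewise, for fixed $k$, the sets $B_{jk}$ are disjoint.
3. Each has Gaussian measure at least $c\,h\eta f$. This follows from Lemma 12, because the four coordinates $x_j,y_k,s,t$ lie in $[-3,3]$.
4. Both $A_{jk}$ and $B_{jk}$ are symmetric about the point $z_{jk}=(\frac52e_j,\frac52e_k,b_j,b_k)$, where $e_j,e_k$ are standard basis vectors. On either set, reflection through $z_{jk}$ changes the Gaussian density by a factor of at most $e^{18}$, since all coordinates other than those four only change sign.

Now take any almost surely disjoint convex sets, with $S_j$ corresponding to $A_j$ and $S'_k$ to $B_k$. The point $z_{jk}$ cannot be interior to both $S_j$ and $S_k'$. So one of them misses an open halfspace whose boundary passes through $z_{jk}$. By properties 3 and 4,
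$$\gamma(A_{jk}\setminus S_j)+\gamma(B_{jk}\setminus S'_k)\ge c'h\eta f.$$
By properties 1 and 2, these losses add over all $q^2$ pairs. Hence $\Delta(T)\ge c'q^2h\eta f$.

For $\varepsilon\le\varepsilon_K:=2e^4hf^2$, we can choose $\eta\le1/q$ so that the right side of (7) equals $\varepsilon$. Then
$$\Delta(T)\ge c'q\sqrt{\frac{h\varepsilon}{2e^4}}\ge2c_1K\sqrt{\frac\varepsilon{\log K}}.\qquad\square$$

*Proof of Lemma 12.* Dilating a set by $\lambda\ge1$ multiplies its Gaussian measure by at most $\lambda^p$. Taking $\lambda=1+2/p$ gives the first claim.

For the second, consider the part of the $\ell_1$ ball of radius $r$ on which $|w_1|>1$. Moving $w_1$ one unit towards zero is injective, preserves volume, increases the Gaussian density, and maps this part into the ball of radius $r-1$. A union bound over the coordinates gives $\gamma(D)\ge f-pF(r-1)$. It thus suffices to show that $F(r-1)\le f/(2p)$, and we may assume $r>1$.

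Let $U$ be uniform on the $\ell_1$ ball of radius $2r$. Then
$$\mathbb E|U|^2=\frac{8r^2p}{(p+1)(p+2)}\le8ph^2.$$
Bounding $F(2r)$ below by Jensen's inequality, and $F(r)$ above by volume times the maximal density, we obtain
$$\log\frac{F(2r)}{F(r)}\ge p\log2-4ph^2\ge\frac p2.$$
Since $\log F$ is concave by (F2),
$$\log\frac{F(r)}{F(r-1)}\ge\frac1r\log\frac{F(2r)}{F(r)}\ge\frac1{2h}=\log(2p).\qquad\square$$

### A.6 Proofs of Propositions 5 and 6

*Proof of Proposition 5.* We may assume $\omega>0$. Take $\ell$ and $m$ from Lemma 8. By (3), it suffices to bound $m$.

If $m\ge\beta/2$, then $m\le\omega/m\le2\omega/\beta$. This covers non-regular $\ell$, for which $m$ equals $\gamma(A)$ or $\gamma(B)$.

Otherwise $\ell$ is regular, and $\{\ell\ge1\}\supset A\setminus A'$ and $\{\ell\le-1\}\supset B\setminus B'$ each have mass at least $\beta/2$. In particular $u\neq0$. The standard normal density $\phi$ and distribution function $\Phi$ satisfy $\phi\ge\frac12\min(\Phi,1-\Phi)$. So the marginal density in the direction of $u$ is at least $\beta/4$ across the slab $\{|\ell|<1\}$.

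This slab has width $2/|u|$, and it is contained in $A'\cup B'\cup(A\cup B)^c$. Hence $\beta/(2|u|)\le2m+\varrho$, and Lemma 10 gives
$$m^2\le\frac{82\,\omega}{|u|}\le\frac{164\,\omega\,(2m+\varrho)}\beta.$$
The claim follows, because $m^2\le am+b$ with $a,b\ge0$ implies $m\le a+\sqrt b$. $\square$

*Proof of Proposition 6.* Write $d=2n$ and $X=(x,y)$, and put $t=n^{-3/4}$. Consider the convex sets
$$A=\{|x|^2\le1/2-t\},\qquad B=\{|y|^2\le1/2-t\}.$$
On their intersection $|X|^2\le1-2t$, so
$$\mathbb P(A\cap B)\le(1-2t)^n\le e^{-2n^{1/4}}\le e^{-d^{1/4}}.$$
The variable $|x|^2$ has law $\mathrm{Beta}(n/2,n/2+1)$, so $2\sqrt n\,(|x|^2-1/2)$ converges in law to $N(0,1)$. Since $t\sqrt n\to0$, we get $\mathbb P(A)=\mathbb P(B)\to1/2$. By (2) and Lemma 9, $\Delta(A,B)\to1/2$. Lemma 1 now supplies the labels. $\square$

## B Appendix to §3

*Proof of Proposition 7.* The output sets are convex, pairwise disjoint, and contained in the corresponding $T_k$. So they are feasible for (SC).

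Condition on everything before step $i$, and put $\omega_i=\gamma(A\cap B)$. We have $\inf_\ell J(\ell)\le2\sqrt{\omega_i}$. For $\omega_i>0$, this is Lemma 8. For $\omega_i=0$, take $\ell\equiv\pm1$ if one of the sets is null, and otherwise take large multiples of a separating affine function.

Let $\widehat\gamma$ be the empirical law of the fresh points, and let $\widehat J$ be (1) with $\widehat\gamma$ in place of $\gamma$. The averaging argument behind (3) applies to any measure, so the chosen halfspace satisfies
$$\mathbb E\big[\widehat\gamma(A\setminus H)+\widehat\gamma(B\cap H)\big]\le\tfrac12\,\mathbb E\min_\ell\widehat J(\ell)\le\tfrac12\inf_\ell J(\ell)\le\sqrt{\omega_i}.$$

For a family of sets of VC dimension at most $v$, the expected supremum of $|\widehat\gamma-\gamma|$ over the family is $O(\sqrt{v/n})$ [DL01, §§3.2 and 4.3]. The families $\{A\setminus H\}$ and $\{B\cap H\}$, indexed by halfspaces $H$, have VC dimension at most $d+1$. So the conditional expected loss at step $i$ is at most $\sqrt{\omega_i}+c\sqrt{d/n}$.

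Each step replaces two sets by disjoint subsets, so (5) holds for this procedure too. By §A.2, $\omega(T)\le\varepsilon$, and hence $\sum_i\sqrt{\omega_i}\le\sqrt{\binom K2\varepsilon}$ on every run. Summing over the steps and taking expectations completes the proof. $\square$
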